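# Learning with Priors from Dependent Data: Exact Risks up to a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiomoko and Schnoor studied the asymptotic risks of maximum a posteriori (MAP) regression with a Gaussian prior and i.i.d. concentrated features. We determine the training risk, the test risk and the law of the estimator when the data form a nonstationary time series. The prior may be any strongly log-concave law, the teacher may be nonlinear, and concentration is replaced by fourth moments of one-dimensional projections. The answer is given by fixed-point equations that involve only the laws of short windows of the series. They are valid when the near-epoch dependence coefficients satisfy $\sum_m\nu_m/\sqrt m<\infty$. This condition is sharp: without it, the window laws do not determine the risk.

**Keywords:** random matrix theory, MAP regression, log-concave priors, time series

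## 1. Introduction

When dimension and sample size are comparable, the effect of a prior on regression can often be computed exactly. Tiomoko and Schnoor [1] do so for a Gaussian prior centered at an initial guess, a linear teacher and i.i.d. concentrated features. Their estimator is a translate of ridge regression, for which asymptotic [2] and dimension-free [3, 4] formulas are known. Other convex estimators have been analyzed for Gaussian features [5], Gaussian mixtures [6], independent entries [7] and elliptical features [8].

The closest work on general priors is by Zhang, Louart, Tiomoko and Liao [9], following [10]. For i.i.d. data satisfying a Poincaré inequality, they obtain the mean and prediction variance of the estimator from a surrogate driven by one Gaussian vector. They cover losses of bounded slope and the pure Lasso, which we do not.

For dependent observations, ridge risks are known for Gaussian or linearly filtered designs [11, 12], and Gaussian universality has been proved for logistic regression [13]. Such results cannot cover general time series, whose risks are not determined by second moments (Section 4). Our contributions are as follows.

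1. **Exact risks under dependence.** Theorem 1 gives both risks, and the law of the estimator in Wasserstein distance, without independence, stationarity or concentration.
2. **General priors and teachers.** The prior may be nonsmooth, impose constraints and couple the outputs. The responses may feed back into later features.
3. **Sharp memory threshold.** Theorem 2 shows that our condition on the decay of dependence cannot be weakened.

The proof builds on leave-one-out analysis [8], interpolation toward a surrogate [3, 9], adaptive interpolation [14] and resampling of innovations [15]. Its main additional ingredients are a decoupling argument that needs no operator-norm bound on the design (Lemma 2) and a cavity expansion for blocks of unconcentrated observations (Lemma 3).

## 2. Assumptions and Setup

We observe $(x_t,y_t)\in\mathbb R^d\times\mathbb R^q$ for $t=1,\dots,n$. A Gaussian working likelihood and a prior proportional to $e^{-n\rho}$ give
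$$\Theta_{\rm MAP}=\arg\min_{\Theta\in\mathbb R^{d\times q}}\ \frac1{2n}\sum_{t=1}^n|y_t-\Theta^\top x_t|^2+\rho(\Theta).$$
The choice in [1] is $\rho=\frac\lambda2|\Theta-\Theta_0|^2$. Both $\rho$ and the law of the data may depend on $n$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For a random vector $z$, put $[z]=\sup_{|v|=1}\|v\cdot z\|_4$. Minkowski's inequality gives
$$\|z\|_4\le\sqrt{\dim z}\,[z],\qquad \|V^\top z\|_4\le\|V\|_4\,[z]\quad\text{for }V\text{ independent of }z.\tag{1}$$

**Definition 1 (Risks).** For a test pair $(x,y)$ independent of the data, let
$$\mathcal R_{\rm test}(\Theta)=\frac1q\mathbb E_{x,y}|y-\Theta^\top x|^2,\qquad \mathcal R_{\rm train}=\frac1{qn}\sum_t|y_t-\Theta_{\rm MAP}^\top x_t|^2 .$$
The risks in [1] are the expectations of $\mathcal R_{\rm test}(\Theta_{\rm MAP})$ and $\mathcal R_{\rm train}$.

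**Assumption 1 (Prior).** The function $\rho$ takes values in $(-\infty,\infty]$ and is proper, lower semicontinuous and $\lambda$-strongly convex, with $\lambda>0$ fixed. Its minimizer is $\Theta_0$.

**Assumption 2 (Moments and memory).** There are independent random elements $\xi=(\xi_s)_{s\in\mathbb Z}$ and measurable maps $G_t$ such that
$$z_t:=(x_t,\ y_t-\Theta_0^\top x_t)=G_t(\xi).$$
With $G_t^{(m)}(\xi)=\mathbb E(z_t\mid\xi_s,\ |s-t|\le m)$, we have
$$[z_t]\le K,\qquad [z_t-G_t^{(m)}(\xi)]\le\nu_m\quad(m\ge0).\tag{2}$$
The constant $K$ and the nonincreasing sequence $\nu$ do not depend on $n$, and
$$\sum_{m\ge1}\nu_m/\sqrt m<\infty.\tag{3}$$
The test pair may have any law satisfying the first bound in (2).

The second bound in (2) is a directional form of near-epoch dependence [16], and (3) resembles the Maxwell–Woodroofe condition [17]. The assumption covers all independent observations with $[z_t]\le K$. For independent centered $\xi_s$ with bounded $[\xi_s]$, it covers linear processes $\sum_{j\ge0}B_{t,j}\xi_{t-j}$ with $\|B_{t,j}\|\le C(1+j)^{-1-\epsilon}$. It also covers recursions $x_t=B_tx_{t-1}+\xi_t$ with independent random coefficients $\|B_t\|\le1-\epsilon$. In both examples, $y_t$ may consist of $q$ coordinates of $x_{t+1}$, provided $\Theta_0$ is bounded.

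**Assumption 3 (Asymptotics).** As $n\to\infty$, $q$ is fixed and $d\le Kn$.

## 3. Main Results

Cut $\{1,\dots,n\}$ into consecutive blocks of length $b$, the last possibly shorter. Let $X_j$ and $Y_j$ have the features and responses of block $j$ as columns. Put
$$N=dq,\quad\theta=\operatorname{vec}\Theta,\quad A_j=I_q\otimes X_j,\quad \mathbf y_j=\operatorname{vec}Y_j^\top,\quad e_j(\theta)=\mathbf y_j-A_j^\top\theta .$$
Given deterministic $N\times N$ matrices $0\preceq M\preceq I/\lambda$ and $\Gamma\succeq0$, let $g\sim\mathcal N(0,\Gamma)$ be independent of the data. Define
$$W_j=\Big(I+\tfrac1nA_j^\top MA_j\Big)^{-1},$$
$$\bar\theta=\arg\min_\theta\Big\{\rho(\theta)+\frac1{2n}\sum_j\mathbb E\big(e_j(\theta)^\top W_je_j(\theta)\big)-g\cdot\theta\Big\},\qquad r_j=W_je_j(\bar\theta).$$
Thus $\bar\theta$ is a function of $g$ alone. The fixed-point equations are
$$\mathbb E(\bar\theta g^\top)=M\Gamma,\qquad \Gamma=\frac1{n^2}\sum_j\mathbb E\big(A_jr_jr_j^\top A_j^\top\big).\tag{4}$$
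They involve only the marginal law of each block.

**Theorem 1 (Asymptotic risks).** *Under Assumptions 1–3, the system (4) has a solution for every $n$ and $b$. For any choice of solutions, the three quantities*
$$\mathbb E\big|\mathcal R_{\rm test}(\Theta_{\rm MAP})-\mathbb E\mathcal R_{\rm test}(\bar\theta)\big|,\qquad \mathbb E\Big|\mathcal R_{\rm train}-\frac1{qn}\sum_j\mathbb E|r_j|^2\Big|,\qquad \mathcal W_2(\Theta_{\rm MAP},\bar\theta)$$
*vanish in the limit $\lim_{b\to\infty}\limsup_{n\to\infty}$. Here $\mathcal W_2$ is the quadratic Wasserstein distance between the laws. If the blocks are independent for some fixed $b$, the quantities vanish as $n\to\infty$ for that $b$.*

*Proof.* We use the following standard inequalities.

- Gaussian Poincaré [18]: $\operatorname{Var}\psi(Z)\le\operatorname{Lip}(\psi)^2$ for a standard Gaussian vector $Z$.
- Efron–Stein [18]: $\operatorname{Var}S\le\sum_i\mathbb E(S-S_i)^2$ when $S$ is a function of independent variables and $S_i$ does not depend on the $i$th.
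- Vector contraction [19]: $\mathbb E\sup_v\sum_j\epsilon_j|F_j(v)|\le\sqrt2\,\mathbb E\sup_v\sum_{j,i}\epsilon_{ji}F_j(v)_i$ for vector-valued $F_j$ and independent random signs.

Translate so that $\Theta_0=0$ and $\min\rho=0$. Rescale by setting $h=\sqrt n\,\theta$, $f(h)=n\rho(h/\sqrt n)$ and $a_j=A_j/\sqrt n$, and replace $g$ by $\sqrt n\,g$. Then $M,W_j,r_j$ are unchanged, and
$$e_j(h)=\mathbf y_j-a_j^\top h,\qquad\Gamma=\sum_j\mathbb E(a_jr_jr_j^\top a_j^\top).$$
The residual at time $t$ is $V(h)^\top z_t$, where $V(h)^\top=(-\Theta^\top,I_q)$.

Call a penalty $\tilde f$ *admissible* if it is proper, lower semicontinuous, $\lambda/2$-strongly convex, and minimized at a point of norm at most $\sqrt n$. All estimates below are uniform over admissible penalties. Write
$$\Phi_z(\tilde f)=\min_h\Big\{\tilde f(h)+\tfrac12\sum_t|V(h)^\top z_t|^2\Big\}.$$
If $F$ is $\mu$-strongly convex with minimizer $h$, the loss $\mathcal L\ge0$ is convex, and $h_+$ minimizes $F+\mathcal L$, then
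$$\mathcal L(h_+)+\tfrac\mu2|h_+-h|^2\le\min(F+\mathcal L)-\min F\le\mathcal L(h).\tag{5}$$
In particular, the minimizer $\hat h$ for any subset of the data satisfies $\|\hat h\|_4\le C\sqrt n$.

**Step 1: Existence.** Fix $\epsilon\in(0,1]$ and $R>0$. For $0\preceq M\preceq I/\lambda$ and $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le R$, take $g\sim\mathcal N(0,\Gamma+\epsilon I)$ and put
$$M'=\mathbb E\nabla\bar h(g)=\mathbb E(\bar hg^\top)(\Gamma+\epsilon I)^{-1},\qquad\Gamma'=\sum_j\mathbb E(a_jr_jr_j^\top a_j^\top).$$
The map $\bar h$ is the gradient of the conjugate of a $\lambda$-strongly convex function, so $0\preceq M'\preceq I/\lambda$. It is continuous in $(M,g)$ and has linear growth in $g$. Brouwer's theorem therefore gives a fixed point of
$$(M,\Gamma)\mapsto\big(M',\ \Gamma'\min(1,R/\operatorname{tr}\Gamma')\big),$$
at which $\Gamma\preceq\Gamma'$.

Optimality gives
$$\bar p:=g+\sum_j\mathbb E(a_jr_j\mid g)\in\partial f(\bar h).$$
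Let $T=\sum_j\mathbb E|r_j|^2$. Since $e_j(\bar h)=(I+a_j^\top Ma_j)r_j$,
$$\mathbb E\,\bar p\cdot\bar h=\sum_j\mathbb E\,r_j\cdot\mathbf y_j-T+\operatorname{tr}M(\Gamma+\epsilon I-\Gamma').$$
Also $\bar p\cdot\bar h\ge f(\bar h)+\frac\lambda2|\bar h|^2$. Hence $\mathbb E|\bar h|^2$, and with it $\operatorname{tr}\Gamma'$, is bounded independently of $R$ and $\epsilon$. For large $R$ we get $\Gamma=\Gamma'$, and a subsequential limit as $\epsilon\to0$ solves (4).

The same computation shows that every solution satisfies
$$\mathbb E\,\bar p\cdot\bar h=\sum_j\mathbb E\,r_j\cdot\mathbf y_j-T,\qquad \mathbb Ef(\bar h)+\mathbb E|\bar h|^2+T\le Cn,\tag{6}$$
with $C$ independent of $b$.

**Step 2: Estimates for independent blocks.** In Steps 2 and 3, block lengths are at most $n$ and constants do not depend on them. We normalize $\min\tilde f=0$.

Let $\Phi^L_z$ be the minimum obtained by replacing each block loss $\frac12|e|^2$ with the Huber loss
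$$\max_{|r|\le L\sqrt b}\big(r\cdot e-\tfrac12|r|^2\big).$$
This loss is $L\sqrt b$-Lipschitz and at most $\frac12|e|^2$.

**Lemma 1.** *In (i) and (ii), suppose $[z_t]\le K$ and the data consist of at most $3n/b$ independent blocks of length at most $b$.*

*(i) If $D\in\mathbb R^{d+q}$ is independent of the blocks outside a family containing at most $m\ge1$ observations, then $\|V(\hat h)^\top D\|_2\le C\sqrt m\,[D]$.*

*(ii) $\mathbb E(\Phi_z-\Phi_z^L)\le Cn/L^2$.*

*(iii) Let $D_1,\dots,D_k$, with $k\le2n$, be independent matrices with $d+q$ rows. Suppose each has at most $m$ columns, all with $[\,\cdot\,]\le\beta$. Then*
$$\Big\|\sup_{|v|\le1}\sum_j|D_j^\top v|\Big\|_2\le C\beta\sqrt{kmn}.$$

*Proof.* (i) Let $h_-$ be the minimizer with the family deleted. It is independent of $D$ and of each deleted observation. By (1) and (5), $\|V(h_-)^\top D\|_4\le C[D]$ and $\|\hat h-h_-\|_4\le C\sqrt m$. The remaining term has $L^2$ norm at most $n^{-1/2}\|D\|_4\|\hat h-h_-\|_4\le C\sqrt m\,[D]$.

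(ii) Replace the losses one at a time. Let $e$ be the residual of the current block at the minimizer computed without it, so that $\|e\|_4\le C\sqrt b$. If $|e|\le L\sqrt b$, then by (5) the fitted residual also has norm at most $L\sqrt b$. The two losses have the same value and gradient there, so the minimum is unchanged. Otherwise it changes by at most $|e|^2/2$. The expected cost per block is thus at most $Cb/L^2$.

(iii) Symmetrization and vector contraction bound the mean by $k\sqrt m\,\beta+2\sqrt2\,\beta\sqrt{km(d+q)}$. Efron–Stein bounds the variance by $\sum_j\mathbb E|D_j|^2\le km(d+q)\beta^2$. ∎

**Step 3: Decoupling the series.**

**Lemma 2.** *There is a sample $z'$ with independent blocks of length $b$, each having the same law as the corresponding block of $z$, such that*
$$\lim_{b\to\infty}\ \sup_{n\ge b}\ \sup_{\tilde f}\ \frac1n\,\mathbb E|\Phi_z(\tilde f)-\Phi_{z'}(\tilde f)|=0 .$$

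*Proof.* We first average over all positions of the cuts. Fix an auxiliary length $l$. For $i\in\mathbb Z$, let $\xi^i$ equal $\xi$ on $I_i=(i,i+l]$ and a fresh copy of $\xi$ elsewhere, with independent copies for different $i$. For $u\in\{0,\dots,l-1\}$, put
$$z^u_t=G_t(\xi^i),\qquad\text{where } t\in I_i\text{ and } i\equiv u\pmod l .$$
Each $z^u$ has independent blocks with the original marginal laws.

Write $G_t=\sum_{k\ge0}G_{t,k}$, where $G_{t,0}=G_t^{(1)}$ and $G_{t,k}=G_t^{(2^k)}-G_t^{(2^{k-1})}$. Then $[G_{t,k}(\xi)]\le\beta_k$, with $\beta_0=K$ and $\beta_k=2\nu_{2^{k-1}}$. Condition (3) says that $\sum_k2^{k/2}\beta_k<\infty$. By dominated convergence,
$$\varepsilon_l:=\sum_k2^{k/2}\beta_k\min(1,2^k/l)^{1/2}\longrightarrow0 .$$
Let $\bar\Phi=l^{-1}\sum_u\Phi_{z^u}$. We claim that
$$\mathbb E|\Phi_z-\bar\Phi|\le Cn\,\varepsilon_l^{2/3}.\tag{7}$$
For $t\in I_i$, put $D^i_{t,k}=G_{t,k}(\xi)-G_{t,k}(\xi^i)$. This vector vanishes unless $t$ is among the first or last $2^k$ times of $I_i$.

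*Upper bound on $\Phi_z$.* Let $h_u$ be the minimizer for $z^u$, and evaluate the original objective at $l^{-1}\sum_uh_u$. Since $V$ is affine, convexity and the triangle inequality give
$$\sqrt{2\Phi_z}\le\sqrt{2\bar\Phi}+\Big(\sum_t|E_t|^2\Big)^{1/2},\qquad E_t=\frac1l\sum_uV(h_u)^\top(z_t-z_t^u).$$
The vector $D^i_{t,k}$ is independent of the blocks of $z^u$ that do not meet $[t-2^k,t+2^k]$. For fixed $t$, it vanishes for all but a fraction $\min(1,2^{k+1}/l)$ of the shifts. Lemma 1(i) yields
$$\|E_t\|_2\le C\sum_k\min(1,2^k/l)\sqrt{l+2^k}\,\beta_k\le C\varepsilon_l .$$
As $\mathbb E\bar\Phi\le Cn$ and $\varepsilon_l$ is bounded, $\mathbb E(\Phi_z-\bar\Phi)_+\le Cn\varepsilon_l$.

*Lower bound on $\Phi_z$.* Let $D^i_k$ be the matrix with columns $D^i_{t,k}$. Evaluating the Huber objectives at the original minimizer $\hat h$ gives
$$\frac1l\sum_u\Phi^L_{z^u}\le\Phi_z+\frac{CL}{\sqrt l}\,|V(\hat h)|\sum_k\sup_{|v|\le1}\sum_i|(D_k^i)^\top v|.$$
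At most $2n$ values of $i$ occur. Split $D^i_k$ into its left and right ends, each with at most $\min(l,2^k)$ columns. Each end depends only on the $i$th fresh copy and on at most $3\cdot2^k$ consecutive entries of $\xi$. So the left ends are independent within each residue class of $i$ modulo $3\cdot2^k$, and so are the right ends.

Lemma 1(iii), with Cauchy–Schwarz over the classes, bounds the $L^2$ norm of the $k$th supremum by $Cn\beta_k\sqrt{2^k\min(l,2^k)}$. Together with Lemma 1(ii), this gives
$$\mathbb E(\bar\Phi-\Phi_z)_+\le Cn(L^{-2}+L\varepsilon_l).$$
Taking $L=\varepsilon_l^{-1/3}$ proves (7).

*A fixed partition.* Let $z'$ be the sample $z^0$ constructed with length $b$. If $[t-m,t+m]$ lies in one block, then $[z_t-z_t']\le2\nu_m$. Hence
$$\frac1n\sum_t[z_t-z'_t]^2\le\vartheta_b^2:=\frac Cb\sum_{m<b}\nu_m^2\longrightarrow0.$$
Enlarge each $\xi_s$ to include all its fresh copies. Both $z$ and $z'$ satisfy (2) for these innovations. Apply (7) to both, with the same $l\le b$ and the same resampling.

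The pair $(z^u,z'^u)$ has independent $l$-blocks, and $[z^u_t-z'^u_t]=[z_t-z_t']$. Evaluating each objective at the other's minimizer and using Lemma 1(i), we get
$$\big\|\sqrt{\Phi_{z^u}}-\sqrt{\Phi_{z'^u}}\big\|_2\le C\sqrt{nl}\,\vartheta_b .$$
Therefore $\mathbb E|\Phi_z-\Phi_{z'}|\le Cn(\varepsilon_l^{2/3}+\sqrt l\,\vartheta_b)$. Let $b\to\infty$ and then $l\to\infty$. ∎

In Steps 4–6 we fix $b$, work with $z'$, and write $\Phi'=\Phi_{z'}$. Constants may now depend on $b$. Every block satisfies
$$\|a^\top v\|_4\le C|v|/\sqrt n,\qquad\|a\|_4+\|\mathbf y\|_4\le C.\tag{8}$$

**Step 4: Smoothing the prior.** For $\eta\in(0,1]$, define $\tilde f_\eta$ through its convex conjugate:
$$\tilde f_\eta^*(p)=\mathbb E\tilde f^*(p+\eta Z+\eta Z')+\tfrac\eta2|p|^2,$$
where $Z,Z'$ are independent standard Gaussian vectors. Since $\nabla\tilde f^*$ is $2/\lambda$-Lipschitz,
$$\tilde f^*(p)\le\tilde f^*_\eta(p)\le\tilde f^*(p)+C\eta(n+|p|^2).\tag{9}$$
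In particular $\tilde f_\eta\le\tilde f$. By convex duality,
$$\Phi'^L(\tilde f)=\max_{|v_j|\le L\sqrt b}\Big\{\sum_j\big(\mathbf y_j\cdot v_j-\tfrac12|v_j|^2\big)-\tilde f^*\Big(\sum_ja_jv_j\Big)\Big\}.$$
Lemma 1(iii) gives $\mathbb E\sup|\sum_ja_jv_j|^2\le CL^2n$ over this set. Using (9) and Lemma 1(ii) with $L=\eta^{-1/4}$, we obtain
$$0\le\mathbb E\Phi'(\tilde f)-\mathbb E\Phi'(\tilde f_\eta)\le C\sqrt\eta\,n.\tag{10}$$

From here to the end of Step 5, constants may also depend on $\eta$. Put $\phi=\nabla\tilde f_\eta^*$. Then $\eta I\preceq\nabla\phi\preceq(2/\lambda+1)I$, and the minimizer $\phi(0)$ of $\tilde f_\eta$ has norm at most $C\sqrt n$.

Let $\phi_1(p)=\mathbb E\nabla\tilde f^*(p+\eta Z)$. Symmetry of third derivatives gives, for a unit vector $v$,
$$\partial_v\nabla\phi_1(p)=\eta^{-2}\,\mathbb E\Big(v\cdot\big(\nabla\tilde f^*(p+\eta Z)-\phi_1(p)\big)\,(ZZ^\top-I)\Big).$$
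Its Frobenius norm is at most $C$, by the Poincaré inequality and $\operatorname{Var}(Z^\top BZ)\le2|B|^2$. Thus both $\Psi=\phi$ and $\Psi=\nabla\phi$ have the form $\Psi(p)=\mathbb E\Psi_0(p+\eta Z)$, with $\Psi_0$ being $C$-Lipschitz for the norm $|\cdot|$.

For fixed $p$, define an operator on Gaussian $L^2$ by
$$\mathcal T_\Psi\,\omega=\mathbb E\big((\Psi_0(p+\eta Z)-\Psi(p))\,\omega(Z)\big).$$
The Poincaré inequality gives $\|\mathcal T_\Psi\|\le C$. Let $\mathcal E_v=\exp(v\cdot Z/\eta-|v|^2/2\eta^2)$. The Gaussian shift formula gives
$$\begin{aligned}\nabla\phi(p+v)-\nabla\phi(p)&=\mathcal T_{\nabla\phi}(\mathcal E_v-1),\\ R_p(v):=\phi(p+v)-\phi(p)-\nabla\phi(p)v&=\mathcal T_\phi(\mathcal E_v-1-v\cdot Z/\eta).\end{aligned}\tag{11}$$
For two vectors $v,v'$, the arguments on the right have inner products $e^\varsigma-1$ and $e^\varsigma-1-\varsigma$ respectively, where $\varsigma=v\cdot v'/\eta^2$.

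Finally, independent Hilbert-valued $\omega_1,\omega_2$, with independent copies $\omega_1',\omega_2'$, satisfy
$$\mathbb E\langle\mathcal T\omega_1,\omega_2\rangle^2\le\|\mathcal T\|^2\,\|\langle\omega_1,\omega_1'\rangle\|_2\,\|\langle\omega_2,\omega_2'\rangle\|_2 .\tag{12}$$
Indeed, the left side is $\operatorname{tr}(\mathcal TK_1\mathcal T^*K_2)$ with $K_i=\mathbb E\,\omega_i\otimes\omega_i$, and the Hilbert–Schmidt norm of $K_i$ is $\|\langle\omega_i,\omega_i'\rangle\|_2$.

**Step 5: Exchanging one block.** A *cavity objective* is a function
$$F(h)=\tilde f_\eta(h)+\tfrac12\sum_{j\in\mathcal J}|e_j(h)|^2+\mathcal Q(h)-\sum_ig_i\cdot h .$$
Here $\mathcal Q$ is a deterministic convex quadratic with $0\le\mathcal Q(h)\le C(n+|h|^2)$. There are at most $n$ centered Gaussian vectors $g_i$, each with covariance $\preceq CI/n$. All blocks and Gaussian vectors are independent.

The minimizer $\hat h$ of $F$ satisfies $\|\hat h\|_4\le C\sqrt n$. Let $P\succeq0$ be the constant Hessian of $F-\tilde f_\eta$, and put
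$$p=\nabla\tilde f_\eta(\hat h),\quad\Lambda=\nabla\phi(p),\quad J=(\Lambda^{-1}+P)^{-1},\quad U=\Lambda^{-1}J.$$
Then $\|J\|+\|U\|\le C$, regardless of the size of $P$.

Let $(a,\mathbf y)$ be a further independent block, with residual $e(h)$. Define the functions of this block
$$\ell=a^\top(\mathbb EJ)a,\qquad S=\mathbb E\big(e(\hat h)e(\hat h)^\top\mid a,\mathbf y\big).$$

**Lemma 3.** *Let $w,\gamma\succeq0$ be matrix functions of $(a,\mathbf y)$ with $\|w\|_2+\|\gamma\|_2\le C$. Put $\mathcal Q_w(h)=\frac12\mathbb E\,e(h)^\top we(h)$, and let $g_\gamma\sim\mathcal N(0,\mathbb E\,a\gamma a^\top)$ be independent of $F$. Uniformly over cavity objectives,*
$$\mathbb E\min\big(F+\tfrac12|e|^2\big)-\mathbb E\min\big(F+\mathcal Q_w-g_\gamma\cdot h\big)=\tfrac12\mathbb E\operatorname{tr}\big(S(I+\ell)^{-1}-wS+\gamma\ell\big)+o(1).$$

*Proof. (a) Linear response.* Let $h_v$ minimize $F-v\cdot h$, and put $p_v=\nabla\tilde f_\eta(h_v)$. We have $\phi(p+Uv)=\hat h+Jv+R_p(Uv)$ and $U+PJ=I$. Therefore
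$$\nabla F(\hat h+Jv)-v=\nabla\tilde f_\eta(\hat h+Jv)-\nabla\tilde f_\eta\big(\hat h+Jv+R_p(Uv)\big).$$
Since $F$ is strongly convex and $\nabla\tilde f_\eta$ is Lipschitz,
$$|h_v-\hat h-Jv|+|p_v-p-Uv|\le C|R_p(Uv)|.\tag{13}$$
We use two kinds of perturbation.

- For a new block, $v=ar$, where $r$ is a function of $F$ and the block with $|r|\le|e(\hat h)|$. Put $\zeta=1+|a|+|e(\hat h)|$.
- For a new Gaussian vector $g'$ with covariance $\preceq CI/n$, $v=tg'$ with $t\in[0,1]$. Put $\zeta=1+|g'|$.

In both cases $\|\zeta\|_4\le C$. Let $v_\tau=v\mathbf 1_{\zeta\le\tau}$. Conditionally on $F$, take an independent copy $v_\tau'$ and put $\varsigma=Uv_\tau\cdot Uv_\tau'/\eta^2$. By (8), or its Gaussian analogue,
$$|\varsigma|\le C_\tau,\qquad\mathbb E(\varsigma^4\mid F)\le C_\tau n^{-2}.$$
Apply (11) and (12) conditionally on $F$, with $\omega_2$ standard Gaussian in $\mathbb R^N$. This gives
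$$\mathbb E|R_p(Uv_\tau)|^2\le C_\tau\sqrt N/n\le C_\tau n^{-1/2}.\tag{14}$$

*(b) Concentration of the leverage.* We show that
$$\mathbb E|a^\top Ja-\ell|^2\to0.\tag{15}$$
Define the seminorm $|B|_\diamond^2=n\,\mathbb E_a|a^\top Ba|^2$, and let $|B|_*$ be the nuclear norm. The singular value decomposition and (8) give
$$|B|_\diamond\le Cn^{-1/2}|B|_*\le C|B|.$$
Deleting a block or a Gaussian term from a cavity objective leaves a cavity objective. By Efron–Stein, it therefore suffices to show $\mathbb E|J_+-J|_\diamond^2\to0$ uniformly, where the index $+$ denotes the addition of one such term, independent of $a$.

By (5), the new minimizer is $h_v$ for a perturbation $v$ as in (a), and $|h_v-\hat h|\le C\zeta$. Hence $D=\Lambda_+-\Lambda$ satisfies $|D|\le C\zeta$.

Let $J_1=(\Lambda_+^{-1}+P)^{-1}$. The matrix $J_+-J_1$ has rank at most $bq$, so $|J_+-J_1|_*\le C$. With $H=\Lambda_+^{-1}-\Lambda^{-1}$, the resolvent identity gives
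$$H=-\Lambda^{-1}D\Lambda^{-1}+\Lambda^{-1}D\Lambda_+^{-1}D\Lambda^{-1},\qquad J_1-J=-JHJ+JHJ_1HJ .$$
Since $|H|\le C|D|$ and $\|H\|\le C$, it follows that
$$|J_+-J|\le C\zeta,\qquad|J_+-J-U^\top DU|_*\le C\zeta^2 .$$
The event $\zeta>\tau$ thus contributes at most $C/\tau^2$. On its complement, (11) and (13) give
$$|J_+-J|_\diamond\le\big|U^\top\mathcal T_{\nabla\phi}(\mathcal E_{Uv_\tau}-1)\,U\big|_\diamond+C|R_p(Uv_\tau)|+C_\tau n^{-1/2}.$$
For the first term, apply (12) with $\omega_2=(Ua^i)(Ua^k)^\top$, for each pair of columns $a^i,a^k$ of $a$. By (8), $\|\langle\omega_2,\omega_2'\rangle\|_2\le C/n$. So the mean square of this term is at most $C_\tau\, n\cdot n^{-1/2}\cdot n^{-1}$. Using (14), and letting $n\to\infty$ and then $\tau\to\infty$, proves (15).

*(c) Adding the block.* The function
$$\mathcal D(e)=\min_h\big\{F(h)-F(\hat h)+\tfrac12|e-a^\top(h-\hat h)|^2\big\}$$
is a Moreau envelope with $0\le\mathcal D(e)\le|e|^2/2$. Its gradient is the fitted residual $r(e)$, which satisfies $|r(e)|\le|e|$ and
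$$r(e)=e-a^\top(h_{ar(e)}-\hat h).$$
Take $e=e(\hat h)$. By (13) and (14), on $\{\zeta\le\tau\}$ we have $r(te)-t(I+a^\top Ja)^{-1}e\to0$ in $L^2$, uniformly in $t\in[0,1]$.

Now use $\mathcal D(e)=\int_0^1e\cdot r(te)\,dt$. The event $\zeta>\tau$ costs at most $C/\tau^2$. By (15) and $\|e\|_4\le C$,
$$\mathbb E\mathcal D(e)=\tfrac12\mathbb E\operatorname{tr}S(I+\ell)^{-1}+o(1).$$

*(d) Adding the surrogate.* By (8), the Hessian of $\mathcal Q_w$ and the covariance of $g_\gamma$ are $\preceq CI/n$, and $|\nabla\mathcal Q_w(h)|\le C(\sqrt n+|h|)/n$. The minimizers of $F-g_\gamma\cdot h$ with and without $\mathcal Q_w$ both lie within $C(|g_\gamma|+|\nabla\mathcal Q_w(\hat h)|)$ of $\hat h$. Adding $\mathcal Q_w$ therefore changes the expected minimum by
$$\mathbb E\mathcal Q_w(\hat h)+O(n^{-1/2})=\tfrac12\mathbb E\operatorname{tr}(wS)+o(1).$$
Moreover,
$$\min(F-g_\gamma\cdot h)-\min F=-g_\gamma\cdot\hat h-\int_0^1g_\gamma\cdot(h_{tg_\gamma}-\hat h)\,dt .$$
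The first term is centered and the integrand is at most $C|g_\gamma|^2$ in absolute value. By (13) and (14), the expectation is $-\frac12\mathbb E\,g_\gamma^\top Jg_\gamma+o(1)=-\frac12\mathbb E\operatorname{tr}(\gamma\ell)+o(1)$. Subtracting (d) from (c) proves the lemma. ∎

**Step 6: Interpolation.** Put $\mathcal V=\mathbb Ef(\bar h)+T/2$. We prove that, for admissible $\tilde f$ and $s\in[\frac12,2]$,
$$\mathbb E\Phi'(f)\le\mathcal V+o(n),\tag{16}$$
$$\mathbb E\Phi'(\tilde f)\ge\mathbb E\min_h\big\{\tilde f(h)-s\bar p\cdot(h-\bar h)\big\}+\big(s-\tfrac{s^2}2\big)T-o(n).\tag{17}$$
By (10), we may work with smoothed penalties and let $\eta\to0$ at the end.

Replace the blocks one at a time by terms $\mathcal Q_{w_j}-g_{\gamma_j}\cdot h$. When block $j$ is replaced, the law of the rest of the objective is already determined. We may therefore choose $w_j,\gamma_j$ in terms of the associated functions $\ell_j,S_j$.

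By (6) and (8), $\mathbb E(|e_j(\bar h)|^2\mid a_j,\mathbf y_j)$ is bounded in $L^2$. This gives the moment bounds required by Lemma 3 for both choices below. It also gives $\mathbb E|\bar p|^2\le Cn$.

*Proof of (16).* Choose
$$w_j=(I+\ell_j)^{-1},\qquad r_j'=w_je_j(\bar h),\qquad\gamma_j=\mathbb E(r_j'r_j'^\top\mid a_j,\mathbf y_j).$$
The difference in Lemma 3 is then $\frac12\mathbb E\,r_j'^\top\ell_jr_j'+o(1)$.

The final objective contains a single Gaussian vector $g'=\sum_jg_{\gamma_j}$. Couple it with $g$ so that $(g',g)$ is centered Gaussian, with covariance equal to the sum of the second-moment matrices of $(a_jr_j',a_jr_j)$. Gaussian regression on $g$ and (4) give
$$\mathbb E\,g'\cdot\bar h=\sum_j\mathbb E\,r_j'^\top a_j^\top Ma_jr_j .$$
Evaluate the final objective at $\bar h$, and use $f_\eta\le f$:
$$\mathbb E\Phi'(f_\eta)\le\mathbb Ef(\bar h)+\sum_j\mathbb E\Big(\tfrac12r_j'\cdot e_j(\bar h)+\tfrac12r_j'^\top\ell_jr_j'-r_j'^\top a_j^\top Ma_jr_j\Big)+o(n).$$
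We have $\ell_jr_j'=e_j(\bar h)-r_j'$ and $a_j^\top Ma_jr_j=e_j(\bar h)-r_j$. The expression in parentheses is therefore $r_j'\cdot r_j-\frac12|r_j'|^2\le\frac12|r_j|^2$, which proves (16).

*Proof of (17).* Fix $\epsilon\in(0,1]$ and choose $\gamma_j=s^2\mathbb E(r_jr_j^\top\mid a_j,\mathbf y_j)$. Let $w_j$ be the positive definite solution of
$$w_j(S_j+\epsilon I)w_j=\gamma_j+\epsilon I .$$
Then $\epsilon\|w_j\|^2\le\|\gamma_j\|+\epsilon$. We have
$$(I+\ell)^{-1}\succeq2w-w(I+\ell)w,\qquad wSw\preceq\gamma+\epsilon I,\qquad\operatorname{tr}(wS)\ge\operatorname{tr}(w^{-1}\gamma)-\epsilon\operatorname{tr}w .$$
The difference in Lemma 3 is therefore at least
$$\tfrac12\mathbb E\operatorname{tr}(w_j^{-1}\gamma_j-\gamma_j)-C\sqrt\epsilon-o(1).$$
The final Gaussian vector has the law of $sg$. For every $h$,
$$\tfrac12e_j(h)^\top w_je_j(h)+\tfrac{s^2}2r_j^\top w_j^{-1}r_j\ge s\,r_j\cdot e_j(h).$$
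Average this over the block with $g$ fixed, sum over $j$, and insert it into the final objective. We obtain
$$\mathbb E\Phi'(\tilde f_\eta)\ge-\mathbb E\tilde f_\eta^*(s\bar p)+s\sum_j\mathbb E\,r_j\cdot\mathbf y_j-\tfrac{s^2}2T-C\sqrt\epsilon\,n-o(n).$$
Now (6) and (9) give (17), on letting $n\to\infty$, then $\epsilon\to0$, then $\eta\to0$.

**Step 7: From minima to risks.** By (5) and Efron–Stein, $\operatorname{Var}\Phi'(\tilde f)=O(n)$ for fixed $b$. Write $\mathsf o$ for random errors satisfying $\lim_b\limsup_n\mathbb E|\mathsf o|/n=0$. By Lemma 2, (16) and (17) hold with $\Phi_z$ in place of $\mathbb E\Phi'$, up to such errors. Since $\bar p\in\partial f(\bar h)$, they give
$$\Phi_z(f)=\mathcal V+\mathsf o .$$
From now on $\hat h$ is the rescaled MAP estimator, and constants do not depend on $b$.

For $|t|\le\frac12$, take $s=1+t$ and $\tilde f=sf$ in (17). Then
$$tf(\hat h)\ge\Phi_z(sf)-\Phi_z(f)\ge t\,\mathbb Ef(\bar h)-t^2T/2+\mathsf o .$$
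Using both signs of $t$ and letting $t\to0$ gives $f(\hat h)=\mathbb Ef(\bar h)+\mathsf o$. Hence $\frac{qn}2\mathcal R_{\rm train}=\Phi_z(f)-f(\hat h)=T/2+\mathsf o$, as claimed.

Next let $\chi$ be a function such that, for some fixed $K'$, $\chi+\frac{K'}2|\cdot|^2$ is convex and
$$|\chi(\theta)-\chi(\theta')|\le K'(1+|\theta|+|\theta'|)\,|\theta-\theta'|.$$
Put $\psi(h)=n\chi(h/\sqrt n)$. For $0<t\le\lambda/(4K')$, the penalty $f+t\psi$ is admissible. Strong convexity of $f$ gives
$$\min_h\{f(h)+t\psi(h)-\bar p\cdot(h-\bar h)\}\ge f(\bar h)+t\psi(\bar h)-Ct^2(n+|\bar h|^2).$$
By (6), and (17) with $s=1$,
$$t\psi(\hat h)\ge\Phi_z(f+t\psi)-\Phi_z(f)\ge t\,\mathbb E\psi(\bar h)-Ct^2n+\mathsf o .$$
So the negative part of $\chi(\theta_{\rm MAP})-\mathbb E\chi(\bar\theta)$ vanishes in $L^1$, uniformly over such $\chi$. The choices $\chi=\pm\mathcal R_{\rm test}$ give the test risk. The choices $\chi=\pm|\cdot|^2$ show that the second moments agree asymptotically.

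A $1$-Lipschitz function $\chi$ is within $\epsilon/2$ of $\sup_{\theta'}\{\chi(\theta')-|\theta-\theta'|^2/2\epsilon\}$, which belongs to the class above. Applying this to $\pm\chi$, Kantorovich duality gives couplings with $\|\theta_{\rm MAP}-\bar\theta\|_1\to0$. The difference is bounded in $L^2$, so it also vanishes in $L^{4/3}$. Finally,
$$\mathbb E|\theta_{\rm MAP}-\bar\theta|^2\le\mathbb E|\bar\theta|^2-\mathbb E|\theta_{\rm MAP}|^2+2\|\theta_{\rm MAP}\|_4\|\theta_{\rm MAP}-\bar\theta\|_{4/3}\to0 .$$
If the blocks are already independent, take $z'=z$ and omit the limit in $b$. This completes the proof of Theorem 1. ∎

## 4. Special Case of a Gaussian Prior

Let $\rho=\frac\lambda2|\Theta-\Theta_0|^2$ and $y_t=\Theta_\star^\top x_t+\varepsilon_t$, with i.i.d. $\mathcal N(0,\sigma^2I_q)$ noise independent of the features. Suppose $\Delta=\Theta_\star-\Theta_0$ is bounded. Let the test pair follow the same teacher, with $\mathbb E\,xx^\top=\Sigma$.

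**Corollary 1.** *There are $d\times d$ matrices $Q,\Omega\succeq0$ solving*
$$Q=\Big(\lambda I+\frac1n\sum_j\mathbb E\,X_j\mathsf W_jX_j^\top\Big)^{-1},\qquad \Omega=Q\Big(\frac{\lambda^2}q\Delta\Delta^\top+\frac1{n^2}\sum_j\mathbb E\,X_jH_jX_j^\top\Big)Q,$$
*where $\mathsf W_j=(I+X_j^\top QX_j/n)^{-1}$ and $H_j=\mathsf W_j(\sigma^2I+X_j^\top\Omega X_j)\mathsf W_j$. In the sense of Theorem 1,*
$$\mathcal R_{\rm test}\simeq\sigma^2+\operatorname{tr}\Sigma\Omega,\qquad\mathcal R_{\rm train}\simeq\frac1n\sum_j\mathbb E\operatorname{tr}H_j .$$

*Proof.* Brouwer's theorem gives $Q$. For $M=I_q\otimes Q$ we have $\bar\Theta-\Theta_\star=Q(G-\lambda\Delta)$, where $\operatorname{vec}G=g$. The Jacobian is then $M$, so Step 1 applies with this $M$ held fixed. Put $\Omega=q^{-1}\mathbb E(\bar\Theta-\Theta_\star)(\bar\Theta-\Theta_\star)^\top$ and substitute into (4) and Theorem 1.

Given $Q$, the solution $\Omega$ is unique. The linear part of its equation preserves positivity and maps $Q$ to a matrix $\preceq Q-\lambda Q^2$, so it has spectral radius below one. ∎

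**Independent concentrated features.** In the setting of [1] we may take $b=1$. Concentration implies the moment bound in (2). Applied to $|B^{1/2}x|$, it also gives $(x^\top Bx-\operatorname{tr}B\Sigma)/n\to0$ in probability for bounded $B\succeq0$.

With $\delta'=\operatorname{tr}(\Sigma Q)/n$, it follows that $Q=(\lambda I+\Sigma/(1+\delta'))^{-1}+o(1)$ in operator norm. Thus $\delta'$ solves, up to $o(1)$,
$$\frac1{1+\delta}+\frac1n\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}=1,\qquad\kappa=\lambda(1+\delta).$$
The left side has derivative at most $-(1+\delta)^{-2}$, and both $\delta'$ and the exact solution $\delta$ are bounded. Hence $\delta'-\delta\to0$.

Put $\alpha=n^{-1}\operatorname{tr}\Sigma^2(\Sigma+\kappa I)^{-2}$, which is at most $\delta/(1+\delta)$. The bounded variable $\mathsf W^2x^\top Q\Sigma Qx/n$ approaches $\alpha$ in probability. Taking the trace of the equation for $\Omega$ against $\Sigma$ gives
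$$\mathcal R_{\rm test}\simeq\frac{\sigma^2+\frac{\kappa^2}q\operatorname{tr}\Delta^\top\Sigma(\Sigma+\kappa I)^{-2}\Delta}{1-\alpha},\qquad\mathcal R_{\rm train}\simeq\frac{\mathcal R_{\rm test}}{(1+\delta)^2}.\tag{18}$$
The first expression is the test risk of [1, Theorem 1].

**A correction to the training formula.** The second expression in (18) is the usual generalized cross-validation relation (see [4]). It agrees with [1, Theorem 1] for $\Sigma=I$, but not for general $\Sigma$. For eigenpairs $(\mu_i,v_i)$ of $\Sigma$, the signal term printed there equals
$$\frac{\lambda\kappa}q\sum_i|\Delta^\top v_i|^2\,\frac{\mu_i-\kappa\alpha/(1-\alpha)}{(\mu_i+\kappa)^2}.$$
This is negative when $\Delta$ lies along an eigenvector with a sufficiently small eigenvalue.

**Second moments are not enough.** Let $x_{2j-1}$ be i.i.d. standard Gaussian vectors, and let $x_{2j}=\pm x_{2j-1}$ with independent random signs. This series has the marginals and autocovariances of an i.i.d. Gaussian sample. Its estimator, however, is that of $n/2$ independent observations with noise variance $\sigma^2/2$. A Gaussian model with matching second moments therefore gives the wrong risk in general, while Corollary 1 applies with $b=2$.

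## 5. No Extension to Longer Memory

Condition (3) is necessary for Theorem 1, already for a Gaussian prior and a noiseless linear teacher.

**Theorem 2 (Sharpness).** *Let $\nu_m\downarrow0$ with $\sum_m\nu_m/\sqrt m=\infty$. There are two sequences of centered stationary models satisfying (2), with a common test law, prior and teacher, such that:*

- *for every fixed $b$, their windows of length $b$ have the same law for all large $n$;*
- *in probability, one test risk tends to $1/4$ and the other is at least $(17/30)^2-o(1)$, where $(17/30)^2>1/4$.*

*In particular, (4) is the same system for both, and the conclusion of Theorem 1 fails for at least one.*

*Proof.* For $2^k<j\le2^{k+1}$ and $k\ge0$, put
$$c_j=2^{-k/2-1}(\nu_{2^{k+1}}-\nu_{2^{k+2}}).$$
Then $(\sum_{j>m}c_j^2)^{1/2}\le\nu_m/2$. Summation by parts gives $\sum_jc_j=\infty$. We may therefore restrict $c$ to an interval $(m_n,m_n']$, with $m_n\to\infty$ and $m_n'=o(n)$, and scale it down so that $\sum_jc_j=1$.

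Let $\omega_t$ be i.i.d. $\mathcal N(0,I_n)$ and let $\epsilon_t$ be independent random signs. Define
$$u_t^\pm=\omega_t\pm\sum_jc_j\omega_{t-j},\qquad x_t^\pm=\epsilon_t(1,u_t^\pm),\qquad y_t=\epsilon_t .$$
Take $\rho=|\theta|^2/2$, and test on an independent copy of $(x_1,y_1)$. Both models satisfy (2) with $\xi_t=(\omega_t,\epsilon_t)$. The autocovariances of $u^+$ and $u^-$ agree up to lag $m_n$, which proves the first assertion.

The signs cancel in the objective. Put
$$\mathcal K=(u_s\cdot u_t/n)_{s,t\le n},\qquad v=n^{-1/2}(1,\dots,1),\qquad\mathfrak m=v^\top(I+\mathcal K)^{-1}v .$$
By the Sherman–Morrison formula, the first coordinate of $\theta_{\rm MAP}$ is $\mathfrak m/(1+\mathfrak m)$, and the others have total squared norm at most $v^\top\mathcal Kv$. Since $m_n'=o(n)$, we have $v^\top\mathcal Kv\to(1\pm1)^2$ in probability.

For the minus sign, this gives $\mathfrak m\to1$, and the test risk tends to $1/4$.

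For the plus sign, the temporal covariance has norm at most $4$. An $n\times n$ standard Gaussian matrix has norm $(2+o(1))\sqrt n$, so $\|\mathcal K\|\le16+o(1)$. Hence
$$1-\mathfrak m\ge\frac{v^\top\mathcal Kv}{1+\|\mathcal K\|}\ge\frac4{17}-o(1).$$
The test risk is at least $(1+\mathfrak m)^{-2}\ge(17/30)^2-o(1)$. ∎

## 6. Conclusion and Outlook

Over the classes defined by (2), the risks of MAP regression are determined by the laws of short windows exactly when $\sum_m\nu_m/\sqrt m$ converges. In that case, system (4) gives them for every strongly log-concave prior.

We have not obtained a rate in $n$, and the proof uses strong convexity and the squared loss. The test pair is also independent of the training series. A natural next question is the error of a forecast made immediately after the last observation.
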